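\documentclass[11pt,reqno,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pee}{\mathbb P}
\newcommand{\Zd}{\mathbb Z^d}
\newcommand{\si}{\sigma}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\gcb}[1]{\mathrm{GCB}\big(#1\big)}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A short proof of Gaussian concentration for\\
contractive probabilistic cellular automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
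\maketitle

\begin{abstract}
Chazottes, Redig and Ugalde proved that if a probabilistic cellular automaton on
$\{-1,+1\}^{\Zd}$ has contraction coefficient $\kappa<1$, and its initial measure satisfies a
Gaussian concentration bound (GCB), then so does its space-time measure. We derive this theorem
from one elementary lemma, which describes how a GCB with site-dependent weights changes when a
single spin is added. The same lemma gives their theorem that GCB is conserved at finite times
when $\kappa<\infty$. Our constants are never larger than theirs. For $\kappa<1$, the stationary
space-time measure has constant $\frac14(1-\sqrt\kappa)^{-2}$, which is the best bound depending
only on $\kappa$.
\end{abstract}

\section{Introduction}

This paper concerns concentration of measure for spin systems that evolve by random parallel
updates. A random field satisfies a Gaussian concentration bound (GCB) when every local observable
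is sub-Gaussian, with a variance proxy proportional to the sum of its squared single-site
oscillations. For independent spins this is McDiarmid's inequality \cite{mcd}. Bounds of this kind
were later obtained for contracting Markov chains \cite{marton} and for Gibbs measures in
Dobrushin's regime \cite{kuelske}. We refer to \cite{blm} for the general theory.

In a probabilistic cellular automaton (PCA), all spins of $\Zd$ are resampled at each time step,
independently given the current configuration \cite{lms}. The total influence of that
configuration on one new spin is bounded by a number $\theta$, defined in \eqref{theta}. Its square
$\kappa$ is the contraction coefficient, and the PCA is called contractive if $\kappa<1$.
Chazottes, Redig and Ugalde \cite{cru} answered the following two questions about a PCA whose
initial measure satisfies GCB.
\begin{enumerate}
\item Does GCB persist in time? It holds at every finite time if $\kappa<\infty$, and for the
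stationary measure if $\kappa<1$ \cite[Theorem 3.1]{cru}.
\item Does GCB hold for the law of the whole space-time history? It does if $\kappa<1$
\cite[Theorem 3.2]{cru}.
\end{enumerate}
The second result is the harder one, and our aim is to give it a short proof. The first comes out
of the same lemma. As in \cite{cru}, the range may be infinite and nothing but GCB is assumed of
the initial measure.

The proof in \cite{cru} follows an observable backwards in time. It applies McDiarmid's inequality
in each time layer and the contraction estimate of \cite{lms} between layers. This produces sums of
convolution powers. The inequalities of Young and Minkowski reduce these sums to a triangular
matrix, whose norm is then estimated. The general martingale bounds of \cite{cckr,kr} also lead to
a matrix that records the influence of each variable on all later ones. The closest result of this
type is due to Li \cite{li}. For finite sequences, he couples the futures of two histories and
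obtains the resolvent of the matrix of direct influences. Together with Schur's test, this gives
the constant $\frac14(1-\theta)^{-2}$ for a finite contractive PCA started from a fixed
configuration. A different route to GCB for stationary measures of PCA, through finitary codings,
is taken in \cite{cgt}.

We build the measure forwards, one spin at a time, and never estimate an influence across more than
one time step. Each site carries a weight, which plays the role of an inverse GCB constant. A new
spin receives a weight $t$, and each earlier spin loses $t$ times its direct influence on the new
one. The direct influences of any spin add up to at most $\theta$, so no weight ever falls below
$(1-\theta)t$, and this is the theorem. Adding one spin requires Hoeffding's bound for one coin
toss, the product rule, and the Cauchy--Schwarz inequality for two terms. All three are checked
below. McDiarmid's inequality, the contraction estimate for a whole layer, convolutions and matrix
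norms are not needed.

The ingredients are classical. Applying Hoeffding's bound \cite{hoeffding} to one variable at a
time is the idea of \cite{mcd}. The oscillation bound \eqref{osc} is the one-spin case of the
estimates of Dobrushin and Vasershtein \cite{dobrushin,vas}, see also \cite[Lemma 2]{lms}. Splitting
a square with a free parameter, to get constants uniform in time, is familiar from transport
inequalities for dependent sequences \cite{bb,dgw}. Our contribution is the weighted induction
hypothesis, which reproduces itself after each spin.

{\em Organization of the paper.} Section \ref{setting} fixes the notation and proves the one-spin
lemma. Section \ref{dynamics} deduces the two theorems. Section \ref{optimal}, which is not needed
for their proofs, tests the constant and the condition $\kappa<1$ on two examples.

\section{Setting and basic tools}\label{setting}

\subsection{Configurations and oscillations}

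Let $V$ be a countable set, and give $\{-1,+1\}^V$ the product topology. The spatial configuration
space $\Omega_S$ corresponds to $V=\Zd$, and the space-time configuration space $\Omega_{ST}$ to
$V=\Zd\times\N$, where $\N=\{0,1,\dots\}$. A function is \emph{local} if it depends on finitely many
spins. Writing $\eta^{u}$ for the configuration $\eta$ with the spin at $u$ reversed, we set
\[
\nabla_u f(\eta)=f(\eta^u)-f(\eta),\qquad
\delta_u f=\sup_\eta|\nabla_u f(\eta)|,\qquad
\|\delta f\|_2^2=\sum_{u\in V}(\delta_u f)^2 .
\]

\subsection{Gaussian concentration bound (GCB) with weights}

\begin{definition}
A random element $X$ of $\{-1,+1\}^V$ \emph{admits the weights} $w_u\ge0$, $u\in V$, if for all
local $f$
\begin{equation}\label{wgcb}
\log\E\,\e^{f(X)-\E f(X)}\le\frac12\sum_{u\in V}\frac{(\delta_u f)^2}{w_u}.
\end{equation}
Here $0/0=0$ and $a/0=\infty$ for $a>0$. For $C>0$, the law of $X$ \emph{satisfies} $\gcb{C}$ if
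$X$ admits the constant weights $1/C$, that is, if \eqref{wgcb} holds with right-hand side
$\frac C2\|\delta f\|_2^2$.
\end{definition}

Weights can always be lowered. Moreover, \eqref{wgcb} extends to every continuous $f$. Indeed,
setting the spins outside larger and larger finite sets equal to $+1$ gives local functions that
converge uniformly to $f$ and whose oscillations are at most those of $f$.

\subsection{Probabilistic cellular automata (PCA)}

Let $(r_A)$ be an absolutely summable family of real numbers, indexed by the finite subsets of
$\Zd$, such that
\[
h_x(\eta)=\sum_A r_A\prod_{y\in A+x}\eta_y
\]
satisfies $|h_x|\le1$. The PCA is the Markov chain $(\si_n)_{n\in\N}$ on $\Omega_S$ in which, given
$\si_0,\dots,\si_n$, the spins $\si_{x,n+1}$, $x\in\Zd$, are independent and take the value
$s\in\{-1,+1\}$ with probability $\frac12(1+s\,h_x(\si_n))$.\footnote{This is the convention of
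\cite{lms}, which \cite{cru} adopts. In the arXiv version of \cite{cru} the factor $s$ is printed as
the old spin $\eta_x$. That must be a misprint: $h_x\equiv1$ would then give $\kappa=0$ and the
dynamics of Example 2 below, for which the space-time bound fails.}
We write $p_x=\frac12(1+h_x)$, which is a continuous function. We denote by $P$ the transition
operator, by $\mu P^n$ the law of $\si_n$ when $\si_0$ has law $\mu$, and by $\pee_\mu$ the law of the
whole chain on $\Omega_{ST}$.

Put $\psi(y)=\sum_{A\ni y}|r_A|$ and
\begin{equation}\label{theta}
\theta=\sum_{y\in\Zd}\psi(y)=\sum_A|A|\,|r_A|,\qquad\kappa=\theta^2 .
\end{equation}
A product of spins changes by at most $2$, and only if one of its factors changes. Hence
\begin{equation}\label{lip}
|p_x(\eta)-p_x(\eta')|\le\sum_{y:\,\eta_y\ne\eta'_y}\psi(y-x).
\end{equation}
In particular $\delta_yp_x\le\psi(y-x)$, so that
\begin{equation}\label{sums}
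\sum_{y}\delta_yp_x\le\theta\quad\text{for all }x,
\qquad
\sum_{x}\delta_yp_x\le\theta\quad\text{for all }y.
\end{equation}

\subsection{Extension properties}

\begin{lemma}[Adding one spin]\label{onespin}
Let $X$ be a random element of $\{-1,+1\}^V$ that admits the weights $(w_u)$. Let $Y$ be a further
spin, at a site $v\notin V$, with $\pee(Y=+1\mid X)=p(X)$, where $p:\{-1,+1\}^V\to[0,1]$ is
continuous and $\sum_u\delta_up\le\theta<\infty$. If $t>0$ and $t\,\delta_up\le w_u$ for all $u\in V$,
then $(X,Y)$ admits the weights
\[
w'_u=w_u-t\,\delta_up\quad(u\in V),\qquad w'_v=\Big(\frac14+\frac\theta t\Big)^{-1}.
\]
\end{lemma}

\begin{proof}
Let $f$ be a local function of $(X,Y)$. Put $f_\pm=f(\cdot,\pm1)$ and
\[
b=\delta_vf=\sup|f_+-f_-|,\qquad g=pf_++(1-p)f_- .
\]
Then $g$ is continuous and $g(X)=\E(f(X,Y)\mid X)$.

For $q\in[0,1]$, the function $\varphi(z)=\log(1-q+q\e^z)$ has $\varphi(0)=0$, $\varphi'(0)=q$ and
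$\varphi''=\varphi'(1-\varphi')\le\frac14$. This gives Hoeffding's bound $\varphi(z)\le qz+z^2/8$.
Taking $q=p(X)$ and $z=f_+(X)-f_-(X)$, we get
\begin{equation}\label{coin}
\E\big(\e^{f(X,Y)}\,\big|\,X\big)\le\e^{g(X)+b^2/8}.
\end{equation}
With $p^u(\eta)=p(\eta^u)$, the product rule reads
\[
\nabla_ug=p^u\,\nabla_uf_++(1-p^u)\,\nabla_uf_-+(f_+-f_-)\,\nabla_up ,
\]
whence
\begin{equation}\label{osc}
\delta_ug\le\delta_uf+b\,\delta_up .
\end{equation}
The Cauchy--Schwarz inequality, in the form
$\frac{(a_1+a_2)^2}{m_1+m_2}\le\frac{a_1^2}{m_1}+\frac{a_2^2}{m_2}$, now yields
\begin{equation}\label{cs}
\frac{(\delta_ug)^2}{w_u}
\le\frac{(\delta_uf+b\,\delta_up)^2}{w'_u+t\,\delta_up}
\le\frac{(\delta_uf)^2}{w'_u}+\frac{b^2}{t}\,\delta_up .
\end{equation}
(If $\delta_up=0$ or $w'_u=0$, the last step is an equality or has an infinite right-hand side.)
Using \eqref{coin}, then \eqref{wgcb} for $g$, and then \eqref{cs}, we conclude that
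\begin{align*}
\log\E\,\e^{f(X,Y)-\E f(X,Y)}
&\le\frac{b^2}8+\frac12\sum_{u\in V}\frac{(\delta_ug)^2}{w_u}\\
&\le\frac12\Big(\frac14+\frac\theta t\Big)b^2+\frac12\sum_{u\in V}\frac{(\delta_uf)^2}{w'_u}.
\qedhere
\end{align*}
\end{proof}

For a PCA, we say that $(\si_0,\dots,\si_n)$ admits the \emph{layer weights} $(w_0,\dots,w_n)$ if
\eqref{wgcb} holds with weight $w_k$ at every site $(x,k)$.

\begin{corollary}[Adding one layer]\label{layer}
Consider a PCA with $\theta<\infty$. If $(\si_0,\dots,\si_n)$ admits the layer weights
$(w_0,\dots,w_n)$, and $t>0$ satisfies $t\theta\le w_n$, then $(\si_0,\dots,\si_{n+1})$ admits the
layer weights
\[
\Big(w_0,\ \dots,\ w_{n-1},\ w_n-t\theta,\ \big(\tfrac14+\tfrac\theta t\big)^{-1}\Big).
\]
\end{corollary}

\begin{proof}
A local function involves only finitely many spins at time $n+1$, say at $x_1,\dots,x_m$. Add these
to $(\si_0,\dots,\si_n)$ one by one, using Lemma \ref{onespin} and the first bound in \eqref{sums}.
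Given all the spins already present, the $j$-th one equals $+1$ with probability $p_{x_j}(\si_n)$.
Adding it therefore lowers the weight of each site $(y,n)$ by $t\,\delta_yp_{x_j}$ and changes no
other existing weight. By the second bound in \eqref{sums}, the total loss at $(y,n)$ is at most
$t\theta\le w_n$. So the lemma applies at every step, and the final weights are at least those
stated.
\end{proof}

\section{GCB and the dynamics of a PCA}\label{dynamics}

Each of the two theorems corresponds to one choice of $t$ in Corollary \ref{layer}.

\subsection{Conservation of GCB}

If only the latest configuration is observed, we may use up the whole weight of the previous layer.

\begin{theorem}[{\cite[Theorem 3.1]{cru}}]\label{conservation}
Consider a PCA with $\kappa<\infty$, and let $\mu$ satisfy $\gcb{C}$.
\begin{enumerate}[\textup{(}a\textup{)}]
\item The measure $\mu P$ satisfies $\gcb{\frac14+C\kappa}$.
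\item For $n\ge1$, the measure $\mu P^n$ satisfies $\gcb{C_n}$, where
\[
C_n=\tfrac14(1+\kappa+\dots+\kappa^{n-1})+C\kappa^n .
\]
\item If $\kappa<1$, there is exactly one stationary measure $\nu$. It is the weak limit of
$\mu P^n$ and satisfies $\gcb{\frac1{4(1-\kappa)}}$.
\item Suppose that the PCA is non-interacting, that is, $h_x(\eta)=\alpha+\beta\eta_x$. Then
$\mu P^n$ satisfies $\gcb{C+\frac14}$ for all $n$. If $|\beta|<1$, the unique stationary measure is a
product measure and satisfies GCB.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Corollary \ref{layer} with $n=0$, $w_0=1/C$ and $t=1/(C\theta)$, or with any $t>0$ if
$\theta=0$. The layer at time $1$ receives the weight $(\frac14+C\theta^2)^{-1}$. Restricting to
functions of $\si_1$ gives (a), and (b) follows by induction.

The convergence in (c) is classical \cite{vas,lms}, and we recall the reason. A stationary measure
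$\nu$ exists because $\Omega_S$ is compact and $P$ preserves continuity. Run two copies $\si,\si'$ of
the PCA, one from an arbitrary law and one from $\nu$, with the same independent uniform variables
$U_{x,n}$ on $[0,1]$: set $\si_{x,n+1}=+1$ exactly when $U_{x,n}\le p_x(\si_n)$, and likewise for
$\si'$. By \eqref{lip},
\[
\pee(\si_{x,n+1}\ne\si'_{x,n+1})=\E\,|p_x(\si_n)-p_x(\si'_n)|
\le\theta\sup_y\pee(\si_{y,n}\ne\si'_{y,n}).
\]
Thus $\pee(\si_{x,n}\ne\si'_{x,n})\le\theta^n$, which gives convergence and uniqueness. For each
local $f$ we can now let $n\to\infty$ in (b).

In (d), the sites evolve independently, so $P^n$ is itself the transition operator of a
non-interacting PCA, with $\beta^n$ in place of $\beta$. Since $|\beta|\le1$, the first claim is (a)
applied to $P^n$. If $|\beta|<1$, the product measure with mean spin $\alpha/(1-\beta)$ is
stationary, and (c) applies.
\end{proof}

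\begin{remark}
The condition $|\beta|<1$ is not written in \cite{cru}, but uniqueness requires it. For $|\beta|=1$
the dynamics is the identity or the global spin flip, and both have many stationary measures.
\end{remark}

\subsection{GCB for the space-time measure}

To control the whole history, we use up only a fraction $\theta$ of the weight of each layer.

\begin{theorem}[{cf.\ \cite[Theorem 3.2]{cru}}]\label{spacetime}
Consider a PCA with $\theta=\sqrt\kappa<1$. If $\mu$ satisfies $\gcb{C}$, then $\pee_\mu$ satisfies
$\gcb{C'}$ with
\[
C'=\max\Big\{\frac{C}{1-\theta},\ \frac1{4(1-\theta)^2}\Big\}.
\]
Conversely, if $\pee_\mu$ satisfies GCB, then so does $\mu$. For the stationary measure $\nu$, the
measure $\pee_\nu$ satisfies $\gcb{\frac1{4(1-\theta)^2}}$.
\end{theorem}

\begin{proof}
Let $t=\min\{1/C,\,4(1-\theta)\}$, so that $\frac14+\frac\theta t\le\frac1t$. We claim that, for every
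$n$, $(\si_0,\dots,\si_n)$ admits the layer weights
\[
\big((1-\theta)t,\ \dots,\ (1-\theta)t,\ t\big).
\]
For $n=0$ this holds because $t\le1/C$. If it holds for $n$, Corollary \ref{layer} replaces the last
weight by $(1-\theta)t$ and gives the new layer a weight of at least $t$. This proves the claim. A
local function involves finitely many layers, so $\pee_\mu$ satisfies GCB with constant
$1/((1-\theta)t)=C'$.

For the converse, consider functions of $\si_0$ alone. Finally, since $\kappa\le\theta$, Theorem
\ref{conservation}(c) allows us to take $C=\frac1{4(1-\theta)}$ when $\mu=\nu$.
\end{proof}

\begin{remark}
The proof in \cite{cru} gives the constant $\max\{C,\frac14\}/(1-\theta)^2$. Our $C'$ is never
larger, and it is strictly smaller when $C>\frac14$ and $\theta>0$.
\end{remark}

\begin{remark}
Corollary \ref{layer}, and hence the bound for $\pee_\mu$, uses only the continuity of the $p_x$
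and \eqref{sums}. Translation invariance plays no role. If $1\le\theta<\infty$ and $\mu$ satisfies
GCB, the choice $t=w_n/(2\theta)$ at step $n$ keeps all weights positive. So the law of
$(\si_0,\dots,\si_n)$ still satisfies GCB, with a constant depending on $n$, as was also observed in
\cite{cru}.
\end{remark}

\section{GCB and optimality: two examples}\label{optimal}

Replacing $f$ by $\lambda f$ and letting $\lambda\to0$ shows that $\gcb{C}$ implies
\begin{equation}\label{var}
\Var f\le C\,\|\delta f\|_2^2\qquad\text{for all local }f.
\end{equation}

\subsubsection*{Example 1: Noisy voter models with many neighbours}

We show that the constant for $\pee_\nu$ in Theorem \ref{spacetime} is the best one depending only
on $\theta$. Fix $\theta\in[0,1)$, an integer $N\ge1$ and a coordinate vector $e_1$ of $\Zd$, and let
\[
h_x(\eta)=\frac\theta N\sum_{j=1}^N\eta_{x+je_1}.
\]
This choice agrees with \eqref{theta}. By uniqueness, $\nu$ is invariant under the global spin flip,
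so $\int h_x\dd\nu=0$. Since $\|\delta h_x\|_2^2=4\theta^2/N$, Theorem \ref{conservation}(c) and
\eqref{var} give
\[
\int h_x^2\dd\nu\le\varepsilon_N:=\frac{\theta^2}{(1-\theta^2)N}.
\]
For $n\ge1$, let $\xi_{x,n}=\si_{x,n}-h_x(\si_{n-1})$. Given $\si_0,\dots,\si_{n-1}$, the variables
$\xi_{x,n}$, $x\in\Zd$, are independent and centered. Under $\pee_\nu$, all the $\xi_{x,n}$ are
therefore orthogonal, with variance $1-\int h_x^2\dd\nu$. Their sum $f_L$ over the box
$B=\{1,\dots,L\}^{d+1}$ thus satisfies
\[
\Var f_L\ge(1-\varepsilon_N)L^{d+1}.
\]
On the other hand, $f_L$ is linear in the spins, with coefficients in $[-1,1]$. For fixed $N$, apart
from $O(L^d)$ sites, the coefficient is $1-\theta$ inside $B$ and $0$ outside. Hence
\[
\|\delta f_L\|_2^2=4(1-\theta)^2L^{d+1}+O(L^d).
\]
Letting $L\to\infty$ in \eqref{var}, we see that any GCB constant of $\pee_\nu$ is at least
$\frac{1-\varepsilon_N}{4(1-\theta)^2}$. Since $\varepsilon_N\to0$ as $N\to\infty$, the assertion
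follows.

\subsubsection*{Example 2: Frozen dynamics}

Let $h_x(\eta)=\eta_x$, so that $\kappa=1$ and $\si_n=\si_0$ for all $n$. Let $\mu$ be the uniform
product measure. It satisfies $\gcb{\frac14}$, by Theorem \ref{conservation}(a) applied to the PCA
with all $r_A=0$. Under $\pee_\mu$, the function $f=\sum_{n=1}^L\si_{0,n}$ has variance $L^2$, while
$\|\delta f\|_2^2=4L$. By \eqref{var}, $\pee_\mu$ satisfies no GCB. The hypothesis $\kappa<1$ in Theorem
\ref{spacetime} therefore cannot be weakened to $\kappa\le1$.

\end{document}
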